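# Invisible Judges: Annotator Substitution Reveals Only the Trace and Margins of an LLM's Confusion Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Substitution tests, such as the AltRA-Test and the Statistical Turing Test, place the label of a large language model (LLM) in a human panel and check that inter-annotator agreement (IAA) is preserved. We ask what such tests could establish at best, using every agreement score and every panel size. We call a judge *invisible* if substitution leaves the distribution of the panel unchanged at all sizes. With two labels, an invisible judge is exchangeable with the humans. With three or more it need not be, and we characterize all invisible judges. We then determine what substitution reveals about a judge's confusion matrix against the human consensus. In a class of tasks that includes every Dirichlet model, it reveals the accuracy and the label frequencies, and nothing else. With $L$ labels, this remains true when the judge's label fills up to $L-2$ seats of the panel, whereas $L-1$ seats reveal the whole matrix. The hidden differences can be large. In a three-label task with symmetric human errors, an invisible judge makes all its errors in one direction and ranks a 75%-accurate system above a 90%-accurate one.

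## 1 Introduction

Many evaluation tasks have no answer key, so the correct label is defined by what human annotators would say. When an LLM is proposed as a cheaper annotator, researchers need evidence that its labels can serve the same purpose. One way to obtain this evidence is to let the LLM take a seat in a human panel and examine whether the panel agrees as well as before.

Two recent tests follow this approach. The Statistical Turing Test (STT; He et al., 2025) treats equal IAA as evidence that the LLM cannot be told apart from a human. The AltRA-Test (Omar et al., 2026) asks for non-inferior IAA, needs no annotator identities, and has an equivalence variant. It leaves both the agreement score and the panel size to the researcher. Omar et al. regard IAA as a proxy for annotation quality, and they connect the two through simulations and one dataset with gold labels.

However, it is not known how much this proxy can reveal. If a judge differs systematically from the humans, must some agreement score, at some panel size, detect the difference?

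In this work, we answer this question. We treat the judge's deviation from the humans as a vector field on the simplex of label distributions, and show that substitution observes only its divergence (Theorem 1). A deviation that circulates among three or more labels is therefore undetectable.

Our main result describes the consequences for the confusion matrix (Theorem 2). Given the class frequencies, this matrix has $L(L-1)$ free parameters. Substitution determines exactly $L$ of them, and giving the judge more seats adds none until it holds $L-1$ seats. Accuracy is among the determined quantities, and matching the human panel at size $k$ guarantees human accuracy up to $\Theta(1/k)$ (Theorem 3). Finally, at every level of human IAA, we construct an invisible judge that is as far from the humans as percent agreement alone permits (Theorem 4).

These results support substitution when only overall accuracy matters. When the kind of error matters, we recommend also examining the labels with the LLM's label marked.

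## 2 Related Work

**Agreement-based evaluation of LLM judges.** The Alt-Test (Calderon et al., 2025) compares the LLM with each held-out annotator, while STT and the AltRA-Test compare mixed and human panels. Omar et al. (2026) prove consistency and asymptotic level for their IAA hypothesis. We study what any hypothesis of this form implies about the judge. Arawjo (2026) shows that high agreement can coexist with invalid downstream inference, and Zhu (2026) shows that reliability statistics computed from a judge's verdicts alone cannot isolate its quality. It is also classical that Krippendorff's $\alpha$ ignores which member of a pair gave which label (Artstein & Poesio, 2008). Our results cover all panel statistics of all orders, with unlimited human labels. We know of no earlier characterization of this kind.

**Multi-class calibration.** If the human label distribution is read as a forecast of the judge's label, a human-like judge corresponds to a strongly calibrated forecast (Widmann et al., 2019). Class-wise and other weak calibration errors can vanish for badly miscalibrated forecasts (Gruber & Buettner, 2022; Kleinberg et al., 2023). Invisibility implies class-wise calibration and imposes a further condition for every smooth function on the simplex.

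**Tools.** We use the superposition principle for the continuity equation (Ambrosio et al., 2008) and two classical devices of polynomial approximation (DeVore & Lorentz, 1993). Two of our examples adapt ideas from game dynamics: Shapley polygons (Shapley, 1964; Gaunersdorfer & Hofbauer, 1995) and the conservation laws of zero-sum replicator dynamics (Akin & Losert, 1984).

## 3 Method

**Setup and notations.** Items are i.i.d. and there are $L\ge2$ labels. Each item has a human label distribution $p$ in the simplex $\Sigma\subset\mathbb R^L$, and a *task* is the law $\mu$ of $p$. Given the item, human labels are independent draws from $p$, as when annotators are sampled from a large pool. They are conditionally independent of the judge's label $F$. We describe the judge by
$$q_a(p)=\Pr(F=a\mid p),\qquad v(p)=q(p)-p .$$
This includes deterministic LLMs, since different items can share the same $p$. The judge is *human-like* if $q=p$ almost surely, in which case $F$ is exchangeable with the human labels.

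The gold label is the consensus $g=\arg\max_a p_a$. Whenever we use it, we assume that ties have probability zero. The confusion matrix is $C^q_{ab}=\Pr(g=a,F=b)$, and its trace is the accuracy. The human confusion matrix is $C^p$.

We call a task *full* if $\mu$ has a density that is bounded away from zero near the center of $\Sigma$. Every Dirichlet distribution is full.

### 3.1 Invisible Judges

The human panel contains $k$ human labels, and the mixed panel contains $F$ and $k-1$ human labels. Both are multisets. An *agreement score* is any function of the law of a panel, and the *substitution gap* $\Delta=R_m-R_h$ is its mixed value minus its human value.

A judge is *invisible at size $k$* if the two panels have the same law, and *invisible* if this holds for every $k$. Equivalently, $\Delta=0$ for every score and every panel size.

Such a judge passes the AltRA-Test and its equivalence variant with probability tending to one as the number of items grows, for any positive margin constant and any $R_h<1$. Indeed, by the law of large numbers, the bootstrap gaps converge in probability to zero and the bootstrap margins converge to a positive number.

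**Characterization.** Theorem 1 states that a judge is invisible exactly when $\operatorname{div}(v\mu)=0$. It also gives a recipe that produces every such judge. Let the judge's label distribution evolve in time without changing its joint law with $p$, and let each human copy the judge from an independent, exponentially distributed time in the past.

### 3.2 A Variant with Several Seats

One may try to strengthen the test by giving the judge more weight. The *$j$-seat panel* contains $j$ copies of $F$ and $k-j$ human labels. We write $q\sim_j q'$ if two judges have the same $j$-seat panel law for every $k\ge j$. The human benchmark is the judge $q'=p$, so invisibility is $q\sim_1p$.

## 4 What Substitution Determines

We state the findings here. Appendix A contains the formal statements and proofs.

**Binary and latent-class tasks have no hidden deviations.** If $L=2$, or if $p$ takes finitely many values, every invisible judge is human-like (Corollary 1). The second case includes the basic simulation model of Omar et al. (2026), so the phenomenon cannot appear there.

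**Accuracy is determined.** Let $\Delta_k^{\rm mode}$ be the substitution gap of modal agreement, which is the expected share of the panel that gives its most frequent label (see Moss, 2024). For every judge,
$$k\,\Delta_k^{\rm mode}\longrightarrow\operatorname{tr}C^q-\operatorname{tr}C^p .$$
Agreement therefore determines accuracy without a model of annotator errors. A fixed panel size determines it only approximately. In a full task with bounded density, the largest accuracy loss of a judge that is invisible at size $k$ is $\Theta(1/k)$ (Theorem 3).

**The rest of the confusion matrix is hidden until the judge holds $L-1$ seats.** Let $\mathcal W$ be the space of $L\times L$ matrices whose row sums, column sums, and trace are zero. Its dimension is $L(L-2)$. In a full task, every sufficiently small $W\in\mathcal W$ equals $C^q-C^p$ for a judge that matches the humans at every panel size and with any number of seats up to $L-2$. With $L-1$ seats, the panels determine $q$ itself (Theorem 2).

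**Only uniform error costs are determined.** Suppose that reporting $b$ when the gold label is $a$ costs $K_{ab}$. In a full task, all invisible judges have the human expected cost exactly when $K\perp\mathcal W$, that is, when
$$K_{ab}=r_a+s_b+\lambda\mathbf 1\{a=b\}.$$
For such a matrix, $K_{aa}+K_{bb}-K_{ab}-K_{ba}$ is the same for all $a\neq b$. When $L\ge3$, this excludes the recall of any single class, as well as absolute and squared error on an ordinal scale.

## 5 Examples of Invisible Judges

In this section, labels are numbered modulo $L$.

**An invisible judge can reverse a ranking of systems.** Let $L=3$ and let $p$ be uniform on $\Sigma$, so that Krippendorff's $\alpha$ is $R_h=0.25$. Consider the judge that reports $g+1$ with probability $2p_{g+1}$ and otherwise reports $g$. This judge is invisible (Proposition 1).

We use it to score two systems whose errors occur independently of everything else. System $S^+$ outputs $g+1$ on 25% of the items, system $S^-$ outputs $g-1$ on 10%, and both are otherwise correct. A system's score is its rate of agreement with the annotator.

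| Annotator | Reports $g$ | Reports $g+1$ | Reports $g-1$ | Score of $S^+$ (75% accurate) | Score of $S^-$ (90% accurate) |
|---|---|---|---|---|---|
| Human | 11/18 | 7/36 | 7/36 | 0.507 | **0.569** |
| Invisible judge | 11/18 | 7/18 | 0 | **0.556** | 0.550 |

Human labels rank the systems correctly, and the judge's labels reverse them. Requiring a positive gap in Krippendorff's $\alpha$ does not prevent this. If the judge is corrected to $g$ on a small random share of the items, $\alpha$ strictly increases and the reversal remains.

**An invisible judge can be easy to recognize.** For every $L\ge3$ and every $R_h\in(0,1)$, Theorem 4 gives a task and an invisible judge that is deterministic given $p$. For $L=3$, suppose that a referee sees this judge's label and one human label, in random order. When they differ, the referee identifies the judge with the following probability.

| Human IAA $R_h$ | 0.23 | 0.52 | 0.68 |
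|---|---|---|---|
| Referee is correct | 80% | 95% | 99% |

For a human-like judge, this probability is 50%. A judge can thus preserve every agreement statistic and still lose the imitation game.

**A simple tie-breaking rule suffices.** Take any symmetric Dirichlet task with three labels. A judge that simulates two humans and settles their disagreements by rock–paper–scissors is invisible. Proposition 2 gives such a rule for every Dirichlet task with $L\ge3$.

## 6 Conclusion

We determined how much can be learned about an LLM judge by placing its label in an anonymous human panel. Taken together, agreement scores recover its accuracy and its label frequencies. With three or more labels, they can miss which classes it gets wrong and in which direction.

The information is lost because the panel does not record which label came from the LLM. With that label marked, the panel laws give all moments $\mathbb E[q_a\prod_bp_b^{n_b}]$, and hence $q$. Human identities are still unnecessary. We therefore suggest reporting the judge–human contingency table alongside the substitution gap. For example, a symmetry test (Bowker, 1948) applied to one human label per item detects the judge of Theorem 4.

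Our results concern population quantities, assume conditionally independent annotators, and use the consensus as the gold label. We have not measured how large the hidden deviations of current LLMs are.

## A Theoretical Results

In Appendix A.1, we compute the panel laws. We then characterize invisible judges (A.2), prove the main theorem (A.3), derive the rate in the panel size (A.4), and verify the examples (A.5).

### A.1 Population Quantities

Let $o=(1/L,\dots,1/L)$ and $T=\{u\in\mathbb R^L:\sum_au_a=0\}$. Functions of $p$ are defined on the hyperplane $o+T$. Densities and integrals refer to Lebesgue measure on this hyperplane.

Let $\partial_a$ be the derivative along $e_a-o$, and let $\nabla=(\partial_1,\dots,\partial_L)$. For $u\in T$, the quantity $\langle u,\nabla\phi\rangle$ is the derivative of $\phi$ along $u$. It can therefore be computed from the ordinary partial derivatives of any extension of $\phi$ to $\mathbb R^L$.

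For a full task with density $\rho$, we fix an open ball $B$ centered at $o$, with closure in the relative interior of $\Sigma$, on which $\rho\ge\rho_0>0$.

**Lemma 1 (One seat).** *A judge is invisible at size $k$ if and only if $\mathbb E\langle v,\nabla\phi(p)\rangle=0$ for every polynomial $\phi$ of degree at most $k$.*

*Proof.* Given $p$, the human panel has count vector $n$ with probability $b_n(p)=\binom{k}{n}p^n$, in multi-index notation. The mixed probability minus the human probability is
$$\sum_{a:\,n_a\ge1}v_a\binom{k-1}{n-e_a}p^{\,n-e_a}=\frac1k\langle v,\nabla b_n(p)\rangle.\tag{1}$$
The $b_n$ span the homogeneous polynomials of degree $k$. On $o+T$, these are all the polynomials of degree at most $k$. ∎

**Lemma 2 (Several seats).** *For two judges, let $G_a(z)=\mathbb E[(q'_a-q_a)e^{\langle p,z\rangle}]$. Then $q\sim_jq'$ if and only if*
$$\sum_a z_a^{\,i}\,G_a(z)=0\qquad\text{for all } z\in\mathbb R^L\text{ and } i=0,\dots,j.\tag{2}$$
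*In particular, $q\sim_jq'$ implies $q\sim_iq'$ for $1\le i\le j$.*

*Proof.* The counts of the $j$-seat panel have generating polynomial $\mathbb E[(\sum_aq_az_a^j)\langle p,z\rangle^{k-j}]$. The difference between the two judges' polynomials, divided by $(k-j)!$, is the degree-$k$ part of the entire function $\sum_az_a^jG_a(z)$. Hence $q\sim_jq'$ is equivalent to the case $i=j$ of (2).

Since $G_a(z+t\mathbf 1)=e^tG_a(z)$, this case implies $\sum_a(z_a+t)^jG_a(z)=0$ for every $t$. Comparing powers of $t$ gives the other cases. ∎

### A.2 Characterization of Invisible Judges

We use the following special case of the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). Let $\mu$ be a probability measure on a Euclidean space. Let $v$ be a bounded Borel vector field with $\int\langle v,\nabla\phi\rangle\,d\mu=0$ for every smooth compactly supported $\phi$. Then there is a random absolutely continuous path $(P_t)_{t\in[0,1]}$ with $\dot P_t=v(P_t)$ for almost every $t$ and $P_t\sim\mu$ for every $t$.

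**Theorem 1 (Invisible judges).** *The following are equivalent.*

*(a) The judge is invisible.*

*(b) $\mathbb E\langle v,\nabla\phi(p)\rangle=0$ for every $C^1$ function $\phi$.*

*(c) There is a measurable $\Sigma$-valued process $(Q_t)_{t\in\mathbb R}$ such that, with $P_t=\int_0^\infty e^{-u}Q_{t-u}\,du$, the pair $(P_t,Q_t)$ has the law of $(p,q(p))$ for every $t$.*

*Proof.* On a compact set, a $C^1$ function and its gradient can be uniformly approximated by a polynomial and its gradient. Lemma 1 therefore gives (a)⇔(b).

Assume (b), and extend $v$ by zero outside $\Sigma$. The superposition principle gives a random path on $[0,1]$ whose two endpoints have law $\mu$. We concatenate copies of it in both directions, drawing each copy from its conditional law given the shared endpoint. This gives a path on $\mathbb R$ with $P_t\sim\mu$ for all $t$ and $\dot P_t=v(P_t)$ almost everywhere.

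Almost surely, the path lies in $\Sigma$ at rational times, and hence at all times. Put $Q_t=q(P_t)$. Then $(e^tP_t)'=e^tQ_t$ almost everywhere, and integrating from $-\infty$ gives (c).

Assume (c). The path $P_t$ is Lipschitz and $\dot P_t=Q_t-P_t$ almost everywhere. Thus
$$0=\mathbb E\phi(P_1)-\mathbb E\phi(P_0)=\int_0^1\mathbb E\langle Q_t-P_t,\nabla\phi(P_t)\rangle\,dt=\mathbb E\langle v,\nabla\phi(p)\rangle,$$
which is (b). ∎

**Corollary 1.** *If some linear functional $\ell$ is injective on the support of $\mu$, then every invisible judge is human-like. This holds when $L=2$ and when the support is finite.*

*Proof.* Applying (b) to functions of $\ell(p)$ gives $\mathbb E[\ell(v)\,h(\ell(p))]=0$ for every continuous $h$. Since $\ell$ is a homeomorphism from the compact support onto its image, $\ell(v)=0$ almost surely.

For the process in (c), Fubini's theorem shows that $\ell(P_t)$ is almost surely constant in $t$. By continuity, the path stays in the support of $\mu$, so $P_t$ is itself constant. Hence $Q_t=P_t$ for almost every $t$, and $v=0$ almost surely.

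For $L=2$, take $\ell(p)=p_1$. For a finite support, take a generic $\ell$. ∎

### A.3 The Confusion Matrix and the Number of Seats

**Lemma 3 (Modal agreement).** *If ties have probability zero, then $k\Delta_k^{\rm mode}\to\operatorname{tr}C^q-\operatorname{tr}C^p$.*

*Proof.* Couple the two panels so that they share $k-1$ human labels. Let $\mathcal G_k$ be the event that $g$ is the unique most frequent label among these. By the law of large numbers given $p$ and dominated convergence, $\Pr(\mathcal G_k)\to1$.

Adding a label $b$ raises the largest count by $0$ or $1$. On $\mathcal G_k$, it raises it by exactly $\mathbf 1\{b=g\}$. Therefore $|k\Delta_k^{\rm mode}-(\operatorname{tr}C^q-\operatorname{tr}C^p)|\le2\Pr(\mathcal G_k^c)$. ∎

**Theorem 2 (What substitution determines).** *Let $j\ge1$.*

*(i) If ties have probability zero and $q\sim_jq'$, then $C^{q'}-C^q\in\mathcal W$.*

*(ii) Let $j\le L-2$ and let the task be full. Let $q$ be a judge whose coordinates are bounded away from zero on $B$, such as $q=p$. For every sufficiently small $W\in\mathcal W$, there is a judge $q'\sim_jq$ with $C^{q'}=C^q+W$.*

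*(iii) If $j\ge L-1$, then in every task $q\sim_jq'$ implies $q=q'$ almost surely.*

*Proof of (i).* By Lemma 2, $q\sim_1q'$. Row $a$ of either matrix sums to $\Pr(g=a)$. The column sums give the law of the judge's label, which is the panel law for $k=1$. The traces agree by Lemma 3.

*Proof of (iii).* When the coordinates of $z$ are distinct, the cases $i=0,\dots,L-1$ of (2) form an invertible Vandermonde system. So every $G_a$ vanishes at these points, and everywhere by continuity. A compactly supported signed measure is determined by its Laplace transform, so $(q'_a-q_a)\mu=0$.

*Proof of (ii).* We construct undetectable perturbations, compute their effect on the confusion matrix, and show that these effects span $\mathcal W$.

*Step 1: undetectable perturbations.* Define
$$V_a(z)=(-1)^a\prod_{\substack{b<c\\ b,c\neq a}}(z_c-z_b).$$
Consider the matrix whose rows are the coordinatewise powers $z^0,z^1,\dots,z^{L-2},z^i$. Expanding its determinant along the last row gives $\pm\sum_az_a^iV_a(z)$. For $i\le L-2$ two rows coincide, so
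$$\sum_az_a^{\,i}\,V_a(z)=0,\qquad i=0,\dots,L-2.\tag{3}$$
For $\psi\in C_c^\infty(B)$, let
$$w^\psi_a=\frac{V_a(\nabla)\psi}{\rho}\quad\text{on }B,\qquad w_a^\psi=0\quad\text{elsewhere}.$$
This field is bounded, and it takes values in $T$ by the case $i=0$ of (3).

The $V_a$ are homogeneous of a common degree, and $(\partial_c-\partial_b)e^{\langle p,z\rangle}=(z_c-z_b)e^{\langle p,z\rangle}$. Integration by parts therefore gives
$$\mathbb E\big[w_a^\psi e^{\langle p,z\rangle}\big]=\pm V_a(z)\int\psi(p)\,e^{\langle p,z\rangle}dp,$$
with a sign that does not depend on $a$. By (3) and Lemma 2, $q+w^\psi\sim_{L-2}q$ whenever $q+w^\psi$ takes values in $\Sigma$. The confusion matrix then changes by
$$W(\psi)_{ab}=\int_{\{g=a\}}V_b(\nabla)\psi\,dp,$$
which is linear in $\psi$.

*Step 2: their effect.* The region of $o+T$ where coordinate $a$ is largest is the cone
$$\Big\{o-\sum_{c\ne a}t_c(e_c-o):\ t_c\ge0\Big\},$$
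because $t_c=p_a-p_c$. In these coordinates $\partial_c=-\partial/\partial t_c$ for $c\neq a$. Integrating over each $t_c$ gives, for every $\eta\in C_c^\infty(B)$,
$$\int_{\{g=a\}}\Big(\prod_{c\neq a}\partial_c\Big)\eta\,dp=\kappa\,\eta(o).\tag{4}$$
By symmetry, the Jacobian $\kappa>0$ does not depend on $a$.

Fix $z\in T$, and choose $\chi\in C_c^\infty(B)$ equal to $e^{\langle p,z\rangle}$ near $o$. Then $\chi(o)=1$, and $\partial_a\chi=z_a\chi$ near $o$. Take $\psi=\partial_1\cdots\partial_L\chi$. Equation (4) with $\eta=\partial_aV_b(\nabla)\chi$ gives
$$W(\psi)_{ab}=\kappa\,z_aV_b(z).$$
This matrix belongs to $\mathcal W$, since $z\in T$ and (3) holds for $i=0,1$. Here we use $L\ge j+2\ge3$.

*Step 3: these matrices span $\mathcal W$.* Let $K\in\mathcal W$ be orthogonal to all of them, so that $z^\top KV(z)=0$ for every $z\in T$. Fix $b\ne c$, and take $z\in T$ with $z_b=z_c$ and no other equal coordinates. Then $V_a(z)=0$ for $a\notin\{b,c\}$, while $V_b(z)\ne0$. By (3), $V_c(z)=-V_b(z)$. Hence
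$$z^\top K(e_b-e_c)=0.$$
Such $z$ are dense in $T\cap(e_b-e_c)^\perp$. Also, $K(e_b-e_c)\in T$ because the columns of $K$ sum to zero. It follows that $K(e_b-e_c)=\lambda_{bc}(e_b-e_c)$ for some number $\lambda_{bc}=\lambda_{cb}$.

For distinct $a,b,c$, the identity $(e_a-e_b)+(e_b-e_c)=e_a-e_c$ forces $\lambda_{ab}=\lambda_{bc}=\lambda_{ac}$. So $K$ acts on $T$ as a single scalar $\lambda$. Since $K\mathbf 1=0$, we obtain $0=\operatorname{tr}K=(L-1)\lambda$, and thus $K=0$.

Finally, choose finitely many $\psi_r$ such that the $W(\psi_r)$ form a basis of $\mathcal W$. For $W=\sum_rx_rW(\psi_r)$, put $q'=q+\sum_rx_rw^{\psi_r}$. The perturbations are bounded and supported in $B$, so $q'$ takes values in $\Sigma$ when $W$ is small. ∎

### A.4 Dependence on the Panel Size

**Theorem 3 (Accuracy at panel size $k$).** *Fix a full task with bounded density. There are constants $c_1,c_2>0$ such that the following holds for every $k$. Every judge that is invisible at size $k$ satisfies $|\operatorname{tr}C^q-\operatorname{tr}C^p|\le c_2/k$, and some such judge satisfies $\operatorname{tr}C^q\le\operatorname{tr}C^p-c_1/k$.*

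*Proof of the upper bound.* Identify $o+T$ isometrically with $\mathbb R^{L-1}$, with origin $o$. Then $\Sigma$ lies in the open unit ball. Let $m$ be $\max_ap_a$ multiplied by a smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius $2$. Then
$$\operatorname{tr}C^q-\operatorname{tr}C^p=\mathbb E[v_g]=\mathbb E\langle v,\nabla m\rangle.$$
The gradient of $m$ is compactly supported and is smooth up to the boundary on each of $L$ polyhedral cones. It therefore has bounded variation, so $\|\nabla m(\cdot-y)-\nabla m\|_{L^1}=O(|y|)$.

We smooth $m$ with a Jackson kernel. For odd $r$, the function $h_r(s)=\sin(r\arcsin s)/s$ is a polynomial of degree $r-1$. It satisfies $|h_r(s)|\le\min(r,1/|s|)$ on $[-1,1]$, and $h_r(s)\ge2r/\pi$ for $|s|\le1/r$. Hence the probability density on $[-3,3]$ proportional to $h_r(t/3)^4$ has first absolute moment $O(1/r)$.

Let $\phi$ be the convolution of $m$ with the product of $L-1$ copies of this density. Then $\|\nabla\phi-\nabla m\|_{L^1}=O(1/r)$. At points of the unit ball, the convolution evaluates the kernel only inside $[-3,3]^{L-1}$. So $\phi$ agrees there with a polynomial of degree at most $4(L-1)(r-1)$.

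Choose the largest odd $r$ for which this degree is at most $k$. By Lemma 1,
$$|\mathbb E\langle v,\nabla m\rangle|=|\mathbb E\langle v,\nabla m-\nabla\phi\rangle|\le\sqrt2\,\|\rho\|_\infty\,\|\nabla m-\nabla\phi\|_{L^1}=O(1/k).$$

*Proof of the lower bound.* Choose a small box inside $B$ on which $g\in\{1,2\}$, centered on $\{p_1=p_2\}$ and with first axis along $e_1-e_2$. Let $x\in[-1,1]$ be the rescaled coordinate along this axis, so that $g=1$ when $x>0$ and $g=2$ when $x<0$.

Take an odd $r\in\{k,k+1\}$, and define $s_r(\cos\theta)=\operatorname{sign}\sin((r+1)\theta)$ for $\theta\in[0,\pi]$. This function is orthogonal on $[-1,1]$ to every polynomial $h$ of degree less than $r$. Indeed, its sine series has only frequencies divisible by $r+1$, while $h(\cos\theta)\sin\theta$ has frequencies at most $r$. Summing over the intervals between its sign changes gives
$$\int_{-1}^1\operatorname{sign}(x)\,s_r(x)\,dx=2+4\sum_{i=1}^{(r-1)/2}(-1)^i\cos\frac{i\pi}{r+1}=\pm2\tan\frac{\pi}{2r+2}.$$

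Set $v=\epsilon\,s_r(x)(e_1-e_2)/\rho$ on the box and $v=0$ elsewhere. For a sufficiently small $|\epsilon|$ that does not depend on $k$, this defines a judge. By Lemma 1 and the orthogonality above, it is invisible at size $k$. Its accuracy gap $\mathbb E[v_g]$ is a fixed positive multiple of $\epsilon$ times the last integral. Choosing the sign of $\epsilon$ completes the proof. ∎

### A.5 Explicit Judges

**Proposition 1 (One-directional errors).** *Let $L=3$ and let $p$ be uniform on $\Sigma$. The judge with $q_{g+1}=2p_{g+1}$, $q_g=1-2p_{g+1}$, and $q_{g-1}=0$ is invisible. The error rates are those reported in Section 5.*

*Proof.* Since $p_{g+1}\le1/2$, we have $q\in\Sigma$. The function $\psi=\min(p_1p_2,\,p_2p_3,\,p_3p_1)$ is Lipschitz on $\Sigma$ and vanishes on its boundary. On $\{g=a\}$, it equals $p_{a-1}p_{a+1}$, and
$$(v_{a-1},v_a,v_{a+1})=(-p_{a-1},\ p_{a-1}-p_{a+1},\ p_{a+1}).$$
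Thus $v_b=(\partial_{b+1}-\partial_{b-1})\psi$ almost everywhere, for each $b$. For a polynomial $\phi$, integration by parts gives
$$\int_\Sigma\langle v,\nabla\phi\rangle=-\int_\Sigma\psi\sum_b(\partial_{b+1}-\partial_{b-1})\partial_b\phi=0,$$
since the mixed derivatives cancel. Lemma 1 gives invisibility.

For the uniform distribution, $\mathbb E\max_ap_a=\frac13(1+\frac12+\frac13)=\frac{11}{18}$. By symmetry, $\mathbb Ep_{g+1}=\mathbb Ep_{g-1}=\frac7{36}$, which gives the error rates. Finally, $\mathbb E|p|^2=\frac12$, so $R_h=1-\frac{1/2}{2/3}=\frac14$. ∎

For the next result, let $D_o=1-\mathbb E|p|^2$ be the probability that two humans disagree. A judge preserves percent agreement exactly when $\mathbb E\langle q,p\rangle=\mathbb E|p|^2$. Since $\min(q_a,p_a)\ge q_ap_a$, the total variation distance of any such judge from the humans satisfies
$$\mathbb E\,\mathrm{TV}(q,p)=1-\mathbb E\sum_a\min(q_a,p_a)\le D_o.\tag{5}$$
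Equality holds if $q$ is always a vertex of $\Sigma$.

**Theorem 4 (Maximal deviation).** *For every $L\ge3$ and $R\in(0,1)$, there is a balanced task with nominal Krippendorff's $\alpha$ equal to $R$, and an invisible judge that attains equality in (5) and has $F\in\{g,g+1\}$ almost surely. For a human label $Y$, the probabilities $\Pr(F=Y+i)$, $i=1,\dots,L-1$, are proportional to $x^{i-1}$, where $x\in(0,1)$ solves*
$$\Big(1-\frac1L\Big)(1-R)=\frac{1-x}{\log(1/x)}\cdot\frac{1-x^{L-1}}{1-x^L}.\tag{6}$$

*Proof.* The right side of (6) is continuous, and it tends to $0$ as $x\to0$ and to $1-1/L$ as $x\to1$. A solution therefore exists. Put $d=\log(1/x)$, let $\theta$ be uniform on $[0,Ld)$, and define
$$F_t=\lfloor(\theta+t)/d\rfloor\bmod L,\qquad Q_t=e_{F_t},\qquad P_t=\int_0^\infty e^{-u}Q_{t-u}\,du .$$
The process $(P_t,Q_t)$ is stationary. We take $p=P_0$ and $F=F_0$. The task is balanced by cyclic symmetry.

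Write $\theta=ad+s$, where $F=a$ and $s$ is uniform on $(0,d)$. Summing a geometric series gives
$$p_{a-i}=e^{-s}\,\frac{(1-x)x^{i-1}}{1-x^L}\quad(1\le i\le L-1),\qquad p_a=1-e^{-s}\,\frac{1-x^{L-1}}{1-x^L}.\tag{7}$$

We show that $p$ determines $a$. The ratio $p_b/p_{b-1}$ equals $1/x$ for $b\notin\{a,a+1\}$. The ratio $p_a/p_{a-1}$ strictly increases with $s$ and reaches $1/x$ at $s=d$. The ratio $p_{a+1}/p_a$ strictly decreases from $1/x$ at $s=0$. So exactly two neighboring pairs have a ratio below $1/x$. Since $L\ge3$, their only common label is $a$.

Hence $q(p)=e_F=Q_0$. By Theorem 1(c) the judge is invisible, and since $q$ is a vertex, it attains equality in (5).

By (7), $p_{a-1}$ is the largest coordinate other than $p_a$, and the two tie for at most one value of $s$. So $F\in\{g,g+1\}$ almost surely. Averaging (7) with $\mathbb Ee^{-s}=(1-x)/d$ gives the stated proportions, and shows that $\Pr(F\ne Y)$ is the right side of (6). By invisibility at size two, this equals $D_o$. Chance disagreement is $1-1/L$, so Krippendorff's $\alpha$ equals $R$. ∎

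For $L=3$, the referee of Section 5 selects the label that cyclically follows the other, and is correct with probability $1/(1+x)$. The table uses $x=1/4$, $1/19$, and $1/99$.

**Proposition 2 (Dirichlet tasks).** *Let $p\sim\mathrm{Dirichlet}(\theta)$. Let $A\neq0$ be an antisymmetric matrix with entries in $[-1,1]$ and $A\theta=0$. Consider the judge that draws two independent labels $a,b$ from $p$, and reports $a$ with probability $(1+A_{ab})/2$ and $b$ otherwise. This judge is invisible and is not human-like. Such an $A$ exists whenever $L\ge3$.*

*Proof.* The judge has $v_a=p_a(Ap)_a$, and this field is almost surely nonzero. Given the counts $n$ of a human panel, the posterior mean of $p$ is $(n+\theta)/(k+\sum_a\theta_a)$. By (1), substitution therefore changes the probability of $n$ by
$$\frac1k\,\mathbb E\big[b_n(p)\,n^\top Ap\big]=\frac{\mathbb E[b_n(p)]}{k}\cdot\frac{n^\top A(n+\theta)}{k+\sum_a\theta_a}=0 .$$
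For existence, take a small multiple of $uw^\top-wu^\top$, where $u$ and $w$ are linearly independent and orthogonal to $\theta$. ∎
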